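# SEPARATING RANDOM SIGNALS IN HIGH-DIMENSIONAL SUBSPACES AT ARBITRARY ANGLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $n$ known subspaces of dimension $d$ and one signal that is a sum of vectors from $k$ of them, we seek the $k$ subspaces and the $k$ vectors. Existing efficient methods need well-separated subspaces, or a random or specially structured arrangement. We remove these requirements when the vectors are random and $d$ is large. Let the vectors be independent, centered and concentrated (for example Gaussian, spherical, or with random signs), with unknown covariances that lie between known bounds of constant ratio. For fixed $\varepsilon>0$ and $d\ge C_\varepsilon\log n$, a polynomial-time algorithm recovers them exactly with high probability, for every support, provided that every $s$ of the subspaces are independent for some $s>k+\varepsilon n$. When $d$ exceeds a fixed power of $n$, $s=k+1$ suffices, which is optimal. Under Gaussian noise of known variance $\sigma^2$, the algorithm estimates the signal with squared error at most $\sigma^2(k+\varepsilon n)d$, for any arrangement.

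*Index Terms*— Block-sparse recovery, subspace angles, independent subspaces, disjoint subspaces.

## 1. INTRODUCTION

Block-sparse recovery is the problem of writing a signal as a sum of vectors from a few subspaces in a given arrangement. It arises in multiband sampling, face recognition and error correction. Convex programs solve it under a block restricted isometry property [3], under small block coherence [4], or under bounds on the smallest principal angles $\theta_{ij}$ between the subspaces [5, 6]. A typical condition is $(2k-1)\max_{i\ne j}\cos\theta_{ij}<1$, where $k$ is the number of active subspaces [5]. Analyses with random coefficients [7] weaken such conditions but retain geometric assumptions.

Work on sparse subspace clustering suggests looking at linear independence instead. For a signal in one subspace, $\ell_1$ minimization over unlabeled data succeeds at all angles if the subspaces are independent [2]. If only pairs are independent, that is, if the subspaces are disjoint, Elhamifar and Vidal [1] prove success under an angle bound. They also observe that rescaling the data weakens this bound. For a sum of $k$ vectors, the analogue of disjointness is that every $k+1$ subspaces are independent. Can a sufficiently good rescaling make this condition enough for efficient recovery?

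Positive answers are known for special arrangements. For Gaussian dictionaries with long blocks, message passing approaches the optimal number of measurements [8]. For jointly sparse signals, a rank argument applies when there are at least $k$ independent measurement vectors [9]. For arbitrary codes over large finite alphabets, random errors are identifiable almost up to the minimum distance, but this does not give a general efficient decoder [10]. Closest in spirit is the work of Chandrasekaran, Meka and Stavropoulos [11] on arbitrary real dictionaries. They assume a random support and bound the prediction error in terms of the signal strength.

We give a positive answer for arbitrary arrangements and every support, when the active vectors are random and the subspace dimension $d$ is large. If $d\ge C_\varepsilon\log n$, it suffices that slightly more than $k+\varepsilon n$ of the $n$ subspaces are always independent. If $d$ exceeds a fixed power of $n$, then $k+1$ suffices. Neither the running time nor the error bound under noise depends on the angles. To our knowledge, no earlier polynomial-time method has these guarantees. Unlike [1, 2], we assume that the subspaces are known. The difficulty is the search over $\binom nk$ supports with only one signal.

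## 2. PROBLEM STATEMENT

Let $U_1,\dots,U_n\in\mathbb R^{D\times d}$ be known matrices, and let $S_i$ be the range of $U_i$. For example, $U_i$ may be an orthonormal basis of $S_i$.

**Definition 1** *For $s\le n$, the arrangement is* $s$-wise independent *if the sum of every $s$ of its subspaces is direct.*

Thus $s=2$ means disjoint and $s=n$ means independent.

**Definition 2** *Let $\kappa\ge1$. A random vector $x\in\mathbb R^d$ is* $\kappa$-regular *if $\mathbb Ex=0$, $\kappa^{-1}I\preceq\mathbb Exx^\top\preceq I$, and*
$$\Pr(|f(x)-\mathbb Ef(x)|\ge u)\le2e^{-u^2/2}$$
*for all $u>0$ and all convex 1-Lipschitz functions $f$.*

Every centered Gaussian with such a covariance is $\kappa$-regular. After multiplication by an absolute constant, a uniform point on the sphere of radius $\sqrt d$ and a vector of independent random signs are regular with an absolute $\kappa$ [12].

Fix any set $\Lambda\subseteq\{1,\dots,n\}$ with $|\Lambda|\le k\le n$. We observe
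$$y=y_0+e,\qquad y_0=\sum_{i\in\Lambda}U_ix_i,\qquad e\sim N(0,\sigma^2I),\tag{1}$$
where the $x_i$ are $\kappa$-regular and all these random vectors are independent. We know $k$, $\kappa$ and $\sigma\ge0$. We do not know $\Lambda$, the laws of the $x_i$, or their covariances $C_i$. Running time counts real arithmetic operations and Gaussian samples.

Given $\varepsilon\in(0,1]$, set
$$\delta=\frac{\varepsilon^2}{25\kappa},\qquad T=\Big\lceil\frac6{\varepsilon\delta}\Big\rceil,\qquad\beta=\frac{c\,\delta^4}8,\qquad\gamma=\frac\beta T,\tag{2}$$
where $c\in(0,1]$ is the absolute constant of Lemma 1 below.

We first split the noise by standard Gaussian cloning. Independently draw $w_1,\dots,w_T\sim N(0,\sigma^2I/\gamma)$, with average $\bar w$, and $w_0\sim N(0,\sigma^2(\beta^{-1}-1)I)$. Put
$$y^{(t)}=y+w_0+w_t-\bar w\quad(1\le t\le T),\qquad y^{(0)}=y-\frac\beta{1-\beta}w_0.\tag{3}$$
The vector $e+w_0$ has the law of $\bar w$, is independent of the $w_t-\bar w$, and is uncorrelated with $y^{(0)}-y_0$. Hence the errors $y^{(t)}-y_0$ are independent Gaussians. Their covariance is $\sigma^2I/\gamma$ for $t\ge1$ and $\sigma^2I/(1-\beta)$ for $t=0$. If $\sigma=0$, every copy equals $y$.

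The algorithm keeps a set $A$ of candidates and a weight vector $p$ in
$$\mathcal P=\Big\{p\in[0,2]^n:\ \sum_ip_i\le k+\varepsilon n\Big\}.$$
With $W^+$ denoting the pseudoinverse, define
$$\Omega=\sigma^2I+\sum_{i\in A}U_iU_i^\top,\qquad\Phi(W)=\delta\Omega+\sum_{i\in A}p_iU_i(I+U_i^\top W^+U_i)^{-1}U_i^\top.\tag{4}$$
Let $r$ be the rank of $\Omega$, and let $\Pi$ be the orthogonal projector onto its range.

---

**Algorithm 1: Rescale and Prune**

**Input:** $y$, $\{U_i\}_{i=1}^n$, $k$, $\kappa$, $\sigma$, $\varepsilon$.

Form the copies (3), and set $A=\{1,\dots,n\}$ and $p=0$. For $t=1,\dots,T$:

1. Starting from $W=3\Omega$, replace $W$ by $\Phi(W)$ until $\operatorname{tr}(W^+\Phi(W))\ge r-1$. For $i\in A$, set
$$M=W^+,\qquad G_i=U_i^\top MU_i,\qquad Q_i=MU_i(I+G_i)^{-1}U_i^\top M.$$
2. Let $z_t=y^{(t)}+\gamma^{-1/2}\sum_{i\in A}U_i\xi_i$, with fresh standard Gaussians $\xi_i$. For $i\in A$, let $\hat s_i$ be the point of $[0,d/\delta]$ nearest to
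$$\tilde s_i=z_t^\top Q_iz_t-\operatorname{tr}(Q_i\Omega)/\gamma.$$
Put $\hat s_i=0$ for $i\notin A$, and let $R=\{i\in A:\hat s_i<\operatorname{tr}G_i/\kappa-5d\}$.
3. If $\sum_i\hat s_i>19nd/\varepsilon$, replace $p$ by the Euclidean projection of $p+(\varepsilon\delta/d)\hat s$ onto $\mathcal P$. Otherwise, if $|R|\ge\varepsilon n$, replace $A$ by $A\setminus R$. Otherwise, stop.

**Output:** On stopping, return $A$ and $\hat y=Hy^{(0)}$, where $H=\Pi-\delta\sigma^2M$. If no round stops, report failure.

---

Several ingredients come from earlier work. Step 1 is a regularized form of radial isotropic, or Brascamp–Lieb, scaling [13, 14]. Reweighting and pruning a covariance model is familiar from sparse Bayesian learning [15]. Step 3 uses online gradient ascent [16]. Adding noise so that data can be reused is an idea from adaptive data analysis [17].

## 3. RECOVERY AT ARBITRARY ANGLES

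Consider a round in which $\Lambda\subseteq A$. Write $Y=\sum_{i\in\Lambda}U_iC_iU_i^\top$ for the covariance of $y_0$. Define the energy and the ideal scores by
$$E=\operatorname{tr}(MY),\qquad s_i=\operatorname{tr}(Q_iY)\quad(i\in A),\qquad s_i=0\quad(i\notin A).$$
We will prove an upper bound on the weighted scores and a lower bound on the true scores:
$$\sum_ip_is_i\le E\le\sum_{i\in\Lambda}s_i+nd.\tag{5}$$
Neither involves an angle. Together they show that large scores move the weights toward the true support. When the scores are small, either many candidates can be discarded or the candidates already span few dimensions. We then show that one signal gives accurate scores in all rounds.

We often use the fact that $BB^\top\preceq aW$ implies $B^\top W^+B\preceq aI$.

### 3.1. Upper bound on the weighted scores

The map $\Phi$ preserves the order of positive definite operators on the range of $\Omega$. Since $\Phi(3\Omega)\preceq3\Omega$, the iterates in Step 1 decrease and satisfy
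$$\delta\Omega\preceq\Phi(W)\preceq W.\tag{6}$$
If the stopping test fails, then, taking determinants on that range,
$$\log\det\Phi(W)-\log\det W\le\operatorname{tr}(W^+\Phi(W))-r<-1.$$
So Step 1 makes at most $r\log(3/\delta)$ replacements.

From (4) and (6), we obtain
$$\sum_{i\in A}p_iQ_i\preceq M,\qquad\sum_{i\in A}Q_i\preceq M\Omega M\preceq M/\delta,\qquad G_i\preceq I/\delta.\tag{7}$$
The first inequality gives the left side of (5).

The nonzero eigenvalues of $Q_i^{1/2}WQ_i^{1/2}$ are those of $G_i(I+G_i)^{-1}$. There are at most $d$ of them, and each is at most one. Since $Y\preceq\Omega\preceq W/\delta$, it follows that
$$\|Q_i^{1/2}\Omega Q_i^{1/2}\|\le1/\delta,\qquad0\le s_i\le\operatorname{tr}(Q_i\Omega)\le d/\delta.\tag{8}$$

Finally, the stopping test in Step 1 reads
$$r-1\le\delta\sigma^2\operatorname{tr}M+\delta\sum_{i\in A}\operatorname{tr}G_i+\sum_{i\in A}p_i\operatorname{tr}\big(G_i(I+G_i)^{-1}\big).$$
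Together with $W\succeq\delta\sigma^2I$, this gives
$$0\preceq H\preceq I,\qquad\operatorname{tr}H\le(k+\varepsilon n)d+1+\delta\sum_{i\in A}\operatorname{tr}G_i.\tag{9}$$

### 3.2. Lower bound on the true scores

For $i\in\Lambda$, we have $Y\succeq U_iC_iU_i^\top$ and
$$U_i^\top Q_iU_i=G_i^2(I+G_i)^{-1}\succeq G_i-I.$$
Therefore
$$s_i\ge\operatorname{tr}(U_i^\top Q_iU_iC_i)\ge\operatorname{tr}(G_iC_i)-d\ge\operatorname{tr}G_i/\kappa-d.\tag{10}$$
Since $E=\sum_{i\in\Lambda}\operatorname{tr}(G_iC_i)$, summing over $\Lambda$ proves the right side of (5). No factor of $\kappa$ is lost in (5). This is why unknown covariances do not change the recovery threshold.

### 3.3. Estimating the scores from one signal

The matrices $Q_i$ depend on the signal through earlier rounds. We need two concentration bounds and a bound on this dependence.

**Lemma 1** *There is an absolute constant $c\in(0,1]$ with the following property. If $x$ is the concatenation of at most $m$ independent $\kappa$-regular vectors in $\mathbb R^d$, $F$ is symmetric with $\|F\|\le1$, and $0<u\le1$, then*
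$$\Pr\big(|x^\top Fx-\mathbb Ex^\top Fx|\ge umd\big)\le2e^{-cu^2md}.$$

**Proof.** Below, $c'$ and $C'$ denote absolute constants that may change from line to line. Adamczak [18] proves that a centered vector $v$ with the concentration property of Definition 2 satisfies, for every matrix $B$ and every $h>0$,
$$\Pr(|v^\top Bv-\mathbb Ev^\top Bv|\ge h)\le2\exp\big(-c'\min\{h^2/\|B\|_F^2,\ h/\|B\|\}\big).$$
Each diagonal block of $F$ has $\|F_{ii}\|_F^2\le d$. By independence, the centered sum $X$ of the terms $x_i^\top F_{ii}x_i$ therefore satisfies $\mathbb Ee^{\lambda X}\le e^{C'\lambda^2md}$ for $|\lambda|\le c'$.

Let $X'$ be the sum of the off-diagonal terms. It is the average of $4\sum_{i\in J,\,j\notin J}x_i^\top F_{ij}x_j$ over all sets $J$ of blocks. Linear functions are convex, so $\mathbb Ee^{\langle a,x_i\rangle}\le e^{C'\|a\|^2}$. Apply Jensen's inequality and integrate over the blocks in $J$. For $|\lambda|\le c'$, this gives
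$$\mathbb Ee^{\lambda X'}\le\mathbb Ee^{C'\lambda^2\|x\|^2}\le e^{C'\lambda^2md}.$$
The last step uses the diagonal estimate with $F=I$, and $\mathbb E\|x\|^2\le md$. The Cauchy–Schwarz inequality and Chernoff's bound finish the proof. ∎

**Lemma 2** *Let $\zeta\sim N(0,V)$ with $\|V\|\le b$ and $\operatorname{tr}V=\tau$. For a fixed vector $a$, $0<\theta\le1$ and $L>0$, with probability at least $1-4e^{-L}$,*
$$\big|\|a+\zeta\|^2-\|a\|^2-\tau\big|\le\theta\|a\|^2+2\sqrt{b\tau L}+4bL/\theta.$$

**Proof.** By [19, Lemma 1], $|\|\zeta\|^2-\tau|\le2\|V\|_F\sqrt L+2bL$ except with probability $2e^{-L}$. Here $\|V\|_F^2\le b\tau$. Except with the same probability, the Gaussian cross term satisfies
$$2|\langle a,\zeta\rangle|\le2\|a\|\sqrt{2bL}\le\theta\|a\|^2+2bL/\theta.\qquad∎$$

For the analysis, halt the algorithm if $A$ ever ceases to contain $\Lambda$. Fix a round $t$, and let $h$ be the history $(z_1,\dots,z_{t-1})$, truncated if the run has ended. The history determines all matrices in Step 1 of round $t$. Let $P$ be the joint law of $x=(x_i)_{i\in\Lambda}$ and $h$.

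For $J\subseteq\Lambda$, let $U_J$ and $x_J$ collect the blocks in $J$. Let $P_J$ be the law of $(x,h)$ when the history is generated from $y_0-U_Jx_J$ in place of $y_0$. Under $P_J$, the vector $x_J$ is independent of $(x_{\Lambda\setminus J},h)$.

**Lemma 3** *For every event $\mathcal E$ determined by $(x,h)$ and every $\rho>0$,*
$$P\big(\mathcal E\cap\{\|x_J\|^2\le\rho\}\big)\le e^{\beta\rho/2}P_J(\mathcal E)^{1/2}.$$

**Proof.** Given $x$ and the past, the next observation has law $N(y_0,\Omega/\gamma)$ under $P$ and $N(y_0-U_Jx_J,\Omega/\gamma)$ under $P_J$. Since $U_JU_J^\top\preceq\Omega$, these laws are equivalent. Under the second, their likelihood ratio has second moment
$$\exp(\gamma\,x_J^\top U_J^\top\Omega^+U_Jx_J)\le\exp(\gamma\|x_J\|^2).$$
By successive conditioning, the likelihood ratio of the whole history has second moment at most $\exp(\beta\|x_J\|^2)$, given $x$. Now apply the Cauchy–Schwarz inequality. ∎

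Call a round with $\Lambda\subseteq A$ *accurate* if
$$\|\hat s-s\|_1\le4nd,\qquad R\cap\Lambda=\emptyset,\qquad y_0^\top My_0\le E+nd.\tag{11}$$

**Lemma 4** *Let $L\ge1$, $b=1/(\gamma\delta)$ and $d\ge16b^2L$. With probability at least $1-8nTe^{-L}$, every round reached with $\Lambda\subseteq A$ is accurate.*

**Proof.** The hypothesis implies $\beta d\ge16L$ and $d\ge1/\delta$. By Lemma 1, $\|x_i\|^2\le2d$ for all $i\in\Lambda$, except with probability $2ne^{-L}$. We bound the remaining failures on this event. Fix a round and put $a_i=y_0^\top Q_iy_0$ for $i\in A$.

*All scores together.* We claim that, except with probability $e^{-L}$,
$$\sum_{i\in A}|a_i-s_i|\le nd,\qquad y_0^\top My_0\le E+nd.\tag{12}$$
We have $U_\Lambda^\top MU_\Lambda\preceq I/\delta$. By (7), this matrix and all the matrices $U_\Lambda^\top(\sum_{i\in A}\pm Q_i)U_\Lambda$ have norm at most $\delta^{-2}$. Under $P_\Lambda$ they are independent of $x$. Apply Lemma 1 with $m=n$ and $u=\delta^2$, and take a union bound over the signs. Under $P_\Lambda$, (12) fails with probability at most
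$$2(2^n+1)e^{-8\beta nd}\le e^{-4\beta nd}.$$
Lemma 3 with $\rho=2nd$ turns this into $e^{-\beta nd}\le e^{-L}$ under $P$.

*Each true score.* We claim that, for each $i\in\Lambda$ and except with probability $e^{-L}$,
$$a_i\ge\operatorname{tr}G_i/\kappa-3d.\tag{13}$$
Put $N=Q_i^{1/2}U_i$ and $v=Q_i^{1/2}(y_0-U_ix_i)$, and let $K$ be the orthogonal projector onto $v^\perp$. Then
$$a_i=\|v+Nx_i\|^2\ge\|KNx_i\|^2,\qquad\|N\|^2\le\|G_i\|\le1/\delta.$$
Under $P_{\{i\}}$, the matrices $K$ and $N$ are independent of $x_i$. Since $I-K$ has rank at most one, (10) shows that the conditional mean of $\|KNx_i\|^2$ is at least
$$\operatorname{tr}(N^\top NC_i)-1/\delta\ge\operatorname{tr}G_i/\kappa-2d.$$
By Lemma 1 with $m=1$ and $u=\delta$, (13) fails under $P_{\{i\}}$ with probability at most $2e^{-c\delta^2d}\le e^{-4\beta d}$. Lemma 3 with $\rho=2d$ proves the claim. Changing measure in just this block is what allows $d$ to be logarithmic in $n$.

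*The added noise.* Given $x$ and the history, $z_t-y_0\sim N(0,\Omega/\gamma)$. By (8), the covariance of $Q_i^{1/2}(z_t-y_0)$ has norm at most $b$ and trace at most $bd$. Apply Lemma 2 with $\theta=\delta$. Except with probability $4ne^{-L}$, all $i\in A$ satisfy
$$|\tilde s_i-a_i|\le\delta a_i+2b\sqrt{dL}+4bL/\delta\le\delta a_i+d.\tag{14}$$

Now (8) and (12) give $\sum_ia_i\le2nd/\delta$. Hence (12) and (14) give $\sum_{i\in A}|\tilde s_i-s_i|\le4nd$. Replacing $\tilde s_i$ by $\hat s_i$ cannot increase this sum, because $s_i\in[0,d/\delta]$.

For $i\in\Lambda$, let $g$ be the right side of (13). Since $g\le d/\delta$, we have $\tilde s_i\ge(1-\delta)g-d\ge g-2d$, and also $\hat s_i\ge g-2d$. Thus $i\notin R$, which completes (11).

The total failure probability is at most $(2n+T(1+5n))e^{-L}\le8nTe^{-L}$. ∎

### 3.4. Sufficient condition for exact and stable recovery

We can now prove the main result. Its first two parts impose no condition on the matrices $U_i$.

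**Theorem 1** *There is an absolute constant $C$ with the following property. In model (1), let $0<\varepsilon,\alpha\le1$ and suppose that*
$$d\ge C\kappa^{12}\varepsilon^{-26}\log\frac{2n\kappa}{\varepsilon\alpha}.\tag{15}$$
*Algorithm 1 uses a number of operations polynomial in $n$, $d$ and $D$. For every choice of $\{U_i\}$ and $\Lambda$, the following hold with probability at least $1-\alpha$.*

*(a) The estimate satisfies $\|\hat y-y_0\|^2\le\sigma^2(k+8\varepsilon n)d$.*

*(b) The output set contains $\Lambda$. If $\sigma=0$, then $\dim\sum_{i\in A}S_i\le(k+4\varepsilon n)d$.*

*(c) Suppose that $\sigma=0$, every $S_i$ has dimension $d$, and the arrangement is $s$-wise independent for some $s>k+4\varepsilon n$. Then the system $y=\sum_{i\in A}U_ic_i$ has a unique solution, with $c_i=x_i$ for $i\in\Lambda$ and $c_i=0$ otherwise.*

**Proof.** Take $L=\log(12nT/\alpha)$. By (2), $b\le56/(c\varepsilon\delta^6)$, so (15) implies the hypothesis of Lemma 4 when $C$ is large. Work on the event given by that lemma. An accurate round removes no member of $\Lambda$. By induction, $\Lambda\subseteq A$ throughout and every round is accurate.

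*The algorithm stops.* Let $p^*=\mathbf 1_\Lambda+\varepsilon\mathbf 1\in\mathcal P$. Since $\|\mathbf 1_\Lambda-p\|_\infty\le2$, (5) and (11) give
$$\langle p^*-p,\hat s\rangle\ge\varepsilon\sum_i\hat s_i+\langle\mathbf 1_\Lambda-p,s\rangle-8nd\ge\varepsilon\sum_i\hat s_i-9nd.$$
Put $\eta=\varepsilon\delta/d$. As $0\le\hat s_i\le d/\delta$, we have $\eta\|\hat s\|^2\le\varepsilon\sum_i\hat s_i$. Projection onto $\mathcal P$ does not increase the distance to $p^*$. So each update of the weights decreases $\|p-p^*\|^2$ by at least
$$2\eta\langle p^*-p,\hat s\rangle-\eta^2\|\hat s\|^2\ge\eta\Big(\varepsilon\sum_i\hat s_i-18nd\Big)>\varepsilon\delta n.$$
Initially $\|p-p^*\|^2\le4n$, so there are at most $4/(\varepsilon\delta)$ updates. At most $1/\varepsilon$ rounds remove candidates. The algorithm therefore stops within $T$ rounds. The running time follows from Section 3.1 and $T\le d$.

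*The dimension bound.* In the last round, $\sum_i\hat s_i\le19nd/\varepsilon$ and $|R|<\varepsilon n$. For $i\in R$, (7) gives $\delta\operatorname{tr}G_i\le d$. For $i\in A\setminus R$, we have $\operatorname{tr}G_i\le\kappa(\hat s_i+5d)$. Thus
$$\delta\sum_{i\in A}\operatorname{tr}G_i\le\varepsilon nd+24\kappa\delta nd/\varepsilon\le2\varepsilon nd.$$
Since $\varepsilon nd\ge1$, (9) yields
$$\operatorname{tr}H\le(k+4\varepsilon n)d.\tag{16}$$
If $\sigma=0$, then $H$ is the projector onto $\sum_{i\in A}S_i$. This proves (b).

Under the hypotheses of (c), any $s$ subspaces span $sd>(k+4\varepsilon n)d$ dimensions. Hence $|A|<s$, and the subspaces indexed by $A$ are independent. This proves (c).

*The estimation error.* Write $\hat y-y_0=a+\zeta$, where $a=-\delta\sigma^2My_0$ and $\zeta=H(y^{(0)}-y_0)$. In the last round, (5) and (11) give
$$y_0^\top My_0\le\sum_i\hat s_i+6nd\le25nd/\varepsilon.$$
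Because $\delta\sigma^2M\preceq I$, it follows that
$$\|a\|^2\le\delta\sigma^2y_0^\top My_0\le\sigma^2\varepsilon nd.$$
The error $y^{(0)}-y_0$ is independent of $x$ and of all rounds. Given these, $\zeta$ is Gaussian with covariance $V=\sigma^2H^2/(1-\beta)$. Using $\beta\le\varepsilon/10$, (9) and (16), we get
$$\|V\|\le2\sigma^2,\qquad\operatorname{tr}V\le\sigma^2(k+5\varepsilon n)d.$$
By Lemma 2 with $\theta=1$, except with probability $4e^{-L}$,
$$\|\hat y-y_0\|^2\le\sigma^2\big((k+7\varepsilon n)d+2\sqrt{12ndL}+8L\big)\le\sigma^2(k+8\varepsilon n)d.$$
This proves (a). The total failure probability is at most $(8nT+4)e^{-L}\le\alpha$. ∎

Taking $\varepsilon=1/(5n)$ answers the question in the introduction for large $d$.

**Corollary 1** *In model (1) with $\sigma=0$, let the subspaces have dimension $d$ and be $(k+1)$-wise independent. If $d\ge C\kappa^{12}n^{26}\log(2n\kappa/\alpha)$ for a suitable absolute $C$, then every $x_i$ is recovered exactly in polynomial time with probability at least $1-\alpha$.*

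The components may also have very different sizes. Suppose that each is multiplied by a fixed unknown amplitude in $[2^{-\ell},1]$. Include the $\ell$ copies $U_i,2^{-1}U_i,\dots,2^{1-\ell}U_i$ of every block, and use the parameters $4\kappa$ and $\varepsilon/\ell$. The copies have the same range, so the same conclusions hold after merging them. The required dimension grows only polynomially in $\ell$.

## 4. LIMITS OF THE RESULT

We report no simulations, since the unoptimized exponents in (15) are too large to describe practical problem sizes. The following examples show which parts of the result cannot be improved.

**The order $k+1$ cannot be lowered to $k$.** Let $n>k$, let $f_1,\dots,f_k$ be the standard basis of $\mathbb R^k$, and put $f_{k+1}=f_1+u(f_2+\dots+f_k)$ with $u\ne0$. Choose the remaining $f_i$ generically, and let $U_i=f_i\otimes I_d$. This arrangement is $k$-wise independent. For standard Gaussian $x_i$, the supports $\{1,\dots,k\}$ and $\{2,\dots,k+1\}$ give Gaussian laws whose covariances both tend to $I$ as $u\to0$. Their total variation distance tends to zero. So, for any fixed $d$, no algorithm identifies both supports with probability above $1/2+o(1)$.

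**Randomness cannot be dropped from Corollary 1 unless NP has efficient randomized algorithms.** We use the classical reduction from subset sum to Reed–Solomon decoding; see [20]. Given distinct integers $t_1,\dots,t_n$ and a target $q$, let
$$U_i=(1,t_i,\dots,t_i^k)^\top\otimes I_d,\qquad y=(0,\dots,0,1,q)^\top\otimes v,$$
where $v\ne0$. The arrangement is $(k+1)$-wise independent. For $|\Lambda|=k$, the coefficients of $\prod_{i\in\Lambda}(t-t_i)$ form a normal vector to the span of the corresponding Vandermonde vectors. Hence $y\in\sum_{i\in\Lambda}S_i$ exactly when $\sum_{i\in\Lambda}t_i=q$. Recovery of arbitrary components is therefore NP-hard, even when $d$ is any fixed power of $n$.

**The leading term $\sigma^2kd$ is optimal.** Take mutually orthogonal blocks with orthonormal columns, standard Gaussian $x_i$, and $|\Lambda|=k$. Even when $\Lambda$ is known, the smallest mean squared error is $kd\sigma^2/(1+\sigma^2)$. Its ratio to $\sigma^2kd$ tends to one as $\sigma\to0$.

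The main remaining limitation is that the slack in Theorem 1 is proportional to $n$. To make it proportional to $k$, our proof needs $d$ to be polynomial in $n/k$. We do not know whether $d\ge C_\varepsilon\log n$ suffices for slack $\varepsilon k$ when $k$ is much smaller than $n$.
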